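# When Can Reuse Overcome Errors That Retries Cannot Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

Retries and votes suppress errors that vary between attempts. They do not help when a language model and its checker repeat the same mistake. A task may still be solvable if its intermediate results have several derivations. We determine when this redundancy suffices, and what it costs, for every finite acyclic system of derivation rules. Wrong answers may be permanent and coordinated, behavior after an error is arbitrary, and no verifier is trusted.

Reliability is governed by one parameter, the cut threshold $q^*$. At error rate $\alpha\ge q^*$, every procedure can be made to fail half the time, even with independently placed errors and unlimited calls. At rate $\alpha\le(\delta q^*/2)^k$, for any integer $k\ge2$, a deterministic procedure fails with probability at most $\delta$, even with correlated errors. It makes at most $8n^{1+1/(k-1)}$ calls on a task with $n$ rules. The square of $q^*$ at $k=2$ is necessary. For tasks that survive any $k$ plausible error patterns at once, we show that the optimal worst-case cost is $n^{1+\Theta(1/k)}$. No fixed positive error rate permits $n^{1+o(1)}$ calls on all tasks of constant threshold.

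## 1 Introduction

A long solution depends on many intermediate results. Liu et al. (2026) analyze a loop that checks each result, retries after a rejection, and keeps the first accepted candidate. Their guarantee for $N$ steps needs an error rate of order $1/N$ among accepted results. Repeated checks reach this rate when their mistakes are independent. Repeated generation and voting behave similarly (Meyerson et al., 2025).

Some mistakes survive repetition. Pushkin and Abbe (2026) find individual steps on which a model is wrong more often than right, so that further votes confirm the error. Han (2026) studies the reliability ceiling that blind spots impose on repeated checks. If a constant fraction of steps is affected, a fixed chain fails after a bounded number of steps.

Other derivations offer a way around these steps. Suppose a problem asks for the mass of a plate. Its area can be found by integration or by dissection, and the mass can then be computed in either of two unit systems. A model may mishandle one method at each stage and still possess a correct route. It is harder to recognize that route. Two wrong methods may agree, and every step after a wrong area may look consistent.

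This paper asks which systems of alternative derivations can be made reliable. We promise correct behavior only when a sound step receives correct inputs. A procedure may branch, backtrack, compare routes, and keep as many results as it likes.

Our main conclusion concerns any family of tasks. Suppose unlimited computation achieves failure probability below one half at some constant rate of independently placed errors. Then, at a smaller constant rate, any target reliability is achievable with $O(n^{1+\gamma})$ calls for any chosen $\gamma>0$. Independence is no longer needed.

**Overview.**

(a) **Reliability.** We give necessary and sufficient conditions in terms of the cuts of a task. They differ by a square in the error rate, and both are attained.

(b) **Work.** We give a reuse procedure whose budget holds on every run, including runs that follow wrong results.

(c) **Lower bounds on work.** We show that the excess exponent of this budget is optimal up to a constant factor. Without a verifier, polynomial overhead can be unavoidable.

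## 2 Preliminaries

We describe tasks and errors, define the cut threshold, and compute it for sampling with and without reuse.

### 2.1 Tasks, Blind Spots, and Procedures

A *task* has a finite ordered set of *results*, one of which is the target, and $n$ *rules*. A rule has a possibly empty list of premises and a conclusion that comes after them. It also needs a subset of a finite set of *skills*. A skill represents a source of error, such as a lemma, a notation, or a member of an ensemble. Rules may share skills.

Let $F$ be the set of *blind* skills. A rule is *$F$-sound* if it needs no skill in $F$. A result is *$F$-derivable* if it is the conclusion of an $F$-sound rule with $F$-derivable premises. The set $F$ is a *cut* if the target is not $F$-derivable. We assume that the set of all skills is a cut and the empty set is not.

An *environment* fixes $F$ and a true value, which is a string, for every result. A *call* names a rule and supplies values for its premises. The environment must satisfy one condition:

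> **Soundness.** An $F$-sound rule called on the true values of its premises returns the true value of its conclusion.

All other answers are arbitrary and may depend on earlier calls. One call can represent an entire local loop of generation, checking, and voting.

A *procedure* knows the task, makes adaptive calls, and outputs a value for the target. It may be randomized. Its *budget* is the largest number of calls on any run. Its *failure probability* under a law for $F$ is the worst case over random environments with that law. Our lower bounds use environments that answer repeated calls identically.

### 2.2 Error Laws and the Cut Threshold

A random set $F$ is *$q$-spread* if
$$\Pr(S\subseteq F)\le q^{|S|}\qquad\text{for every set }S.$$
Making each skill blind independently with probability $q$ is one example. The definition also permits strong dependence. Put
$$\Phi(q)=\max\{\Pr(F\text{ is a cut}):F\text{ is }q\text{-spread}\},\qquad q^*=\min\{q:\Phi(q)=1\}.$$
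We call $q^*$ the *cut threshold*. If a $q$-spread set is a cut with probability $p>0$, conditioning on that event gives a $(q/p)$-spread set. Therefore
$$\Phi(q)\le q/q^*.\tag{1}$$

A family $\mathcal A$ of skill sets is *$k$-safe* if no union of $k$ members, with repetition allowed, is a cut.

### 2.3 Complete Solutions and Shared Results

Take $K$ complete solutions of $N$ steps that meet only at the target. Give each rule its own skill. Choosing one step uniformly from each solution gives a $(1/N)$-spread cut. Every cut contains one of the $N$ skills of the first solution. Hence $q^*=1/N$, however large $K$ is.

Now let the solutions share their intermediate results, so that each step has $K$ interchangeable rules. A cut must contain all $K$ skills of some step. A union bound, attained by blinding at most one step, gives
$$\Phi(q)=\min\{1,Nq^K\},\qquad q^*=N^{-1/K}.\tag{2}$$
Both tasks have $KN$ rules. For $K\ge\log_2N$, sharing raises the threshold from $1/N$ to at least $1/2$.

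## 3 Reliability and Cost under Persistent Errors

We first allow unlimited calls and then bound the work. Full proofs are in Appendix A.

### 3.1 Cuts and Reliable Completion

Let $\mathrm{err}_{\rm ind}(\alpha)$ be the optimal failure probability when skills are blind independently with probability $\alpha$. Let $\mathrm{err}_{\rm spr}(\alpha)$ be the optimal guarantee of a single procedure over all $\alpha$-spread laws.

**Theorem 1 (Optimal reliability).** *For every task and $\alpha\in(0,1)$,*
$$\tfrac12\Phi(\alpha)\le \mathrm{err}_{\rm ind}(\alpha)\le\mathrm{err}_{\rm spr}(\alpha)\le\Phi(2\sqrt\alpha).$$
*Under independent blind spots, a procedure that outputs $B$ candidates can be made to miss the target with probability at least $\frac12\Phi\big(\alpha/(2B-1)\big)$.*

For the lower bound, we divide a spread cut between competing explanations that produce identical answers to all calls. A domination lemma due to Fang and Wang (2026), building on Li (2026), places each explanation inside an independent blind set. For the upper bound, linear programming duality supplies a 2-safe family that contains most blind sets.

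For a known law, the optimum is determined within a factor of two.

**Proposition 1 (Arbitrary laws).** *For a law $\mu$, let $\Gamma$ be the maximum of $\Pr(F_1\cup F_2\text{ is a cut})$ over couplings with $F_1,F_2\sim\mu$. Every procedure has failure probability at least $\Gamma/2$. A procedure with budget $8n^2$ has failure probability at most $\Gamma$.*

**Example: both bounds are attained.** Use the shared chain of Section 2.3. For $K=1$, running the chain fails with probability at most $\Phi(\alpha)$. The lower bound is thus tight within a factor of two. For persistent errors, the $1/N$ barrier of Liu et al. applies to every procedure on this task.

For $K=2$, exchanging the two skills at every step preserves the independent law. The union of $F$ with its image is a cut whenever $F\ne\emptyset$. Proposition 1 gives failure probability at least $\frac12(1-(1-\alpha)^{2N})$, which has the same order as $\Phi(2\sqrt\alpha)$. The tolerable rate has order $q^*$ for the first task and $(q^*)^2$ for the second.

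### 3.2 Work on Correct and Incorrect Paths

Following every disagreement can create exponentially many intermediate values. Discarding a value too early can remove the only correct route. The next result avoids both problems.

**Theorem 2 (Sufficient work).** *Let $k\ge2$ and let $\mathcal A$ be $k$-safe. There is a deterministic procedure with budget*
$$8n^{1+1/(k-1)}$$
*that is correct whenever $F\in\mathcal A$. It supplies only values returned by earlier calls.*

The procedure treats each member of $\mathcal A$ as a hypothesis about the blind set. It makes a call when a sufficient weighted share of the hypotheses needs it. Those hypotheses then lose at least half their weight, which bounds the number of calls. When no call has sufficient support, $k$-safety forces a weighted majority to have reached the true answer. The budget is independent of the number of possible values and also holds when $F\notin\mathcal A$.

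**Theorem 3 (Necessary work).** *For each $k\ge2$, there are arbitrarily large tasks, with laws supported on $k$-safe families, for which failure probability at most $1/3$ requires budget*
$$\Omega_k\big(n^{1+1/(12k)}\big).$$
*For $k=2$, there are such tasks that require budget $\Omega(n^2/\log^2n)$.*

The construction reveals a secret word one symbol at a time. Each symbol refutes the guesses used so far, and new guesses require earlier subproblems to be solved on new inputs. We show that $k$ guesses at a time cannot avoid this recomputation. Nesting the construction turns a constant overhead into a polynomial one. Together, Theorems 2 and 3 give worst-case cost $n^{1+\Theta(1/k)}$.

### 3.3 Error Rate and Computation

A lower error rate makes a larger safety parameter available.

**Corollary 1 (Threshold theorem).** *Fix a task, $\delta\in(0,1)$, and an integer $k\ge2$.*

1. *If $\alpha\ge q^*$, then $\mathrm{err}_{\rm ind}(\alpha)\ge1/2$.*
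2. *If $\alpha\le(\delta q^*/2)^k$, one deterministic procedure with budget $8n^{1+1/(k-1)}$ has failure probability at most $\delta$ under every $\alpha$-spread law.*

A family of tasks therefore tolerates a constant error rate exactly when its cut thresholds are bounded away from zero. Its cost exponent can then be brought arbitrarily close to one. In general it cannot be brought to one.

**Theorem 4 (Polynomial overhead at every rate).** *For every $\alpha\in(0,1)$ there are $\gamma>0$ and arbitrarily large tasks with $q^*\ge1/16$ for which failure probability at most $1/3$ under all $\alpha$-spread laws requires budget at least $n^{1+\gamma}$.*

## 4 Related Work

**Long-horizon reliability.** Liu et al. (2026) introduced the reuse question studied here and emphasized assumptions that hold only at correct prefixes. Their analysis and that of Meyerson et al. (2025) concern a fixed chain. Rohatgi et al. (2025) and Azarmehr et al. (2026) analyze backtracking guided by approximate value information. Our procedures receive no such information. LEAD (Pushkin and Abbe, 2026) combines overlapping rollouts and gives experimental evidence that alternative derivations can bypass hard steps.

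**Byzantine faults.** Our safety condition is the cut version of the $Q^k$ condition for adversary structures (Hirt and Maurer, 2000). Its case $k=2$ characterizes reliable message transmission (Kumar et al., 2002). Maurer and Tixeuil (2012) tolerate a constant rate of random Byzantine faults in a specially designed network. The transport duality in Proposition 1 parallels that used for adversarial classification (Bhagoji et al., 2019). To our knowledge, the threshold criterion for arbitrary tasks and the $n^{1+\Theta(1/k)}$ call complexity are new.

**Spread measures.** The duality between spread laws and fractional covers is due to Talagrand (2010). Up to a constant, $q^*$ is the fractional expectation threshold of the cuts (Frankston et al., 2021). Li (2026) proved the fractional form of Talagrand's discrete convexity conjecture by a Fourier argument. Fang and Wang (2026) adapted it to thinned spread sets. Lemma 2 is a form of their result, and we include that argument to fix the constants. In quantum fault tolerance, spread laws are called local stochastic noise (Gottesman, 2014). Lemma 1 extends the familiar bound on half-corrupted paths (Dennis et al., 2002) to fractional covers.

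**Certificates and weights.** For $k=2$, Theorem 2 is a variant of the quadratic bound on decision-tree depth by certificate size (Blum and Impagliazzo, 1987). Our weights follow the method of Littlestone and Warmuth (1994), with progress penalized in place of mistakes. The disjoint-events step in Lemma 4 resembles probabilistic proofs of the set-pairs inequality of Bollobás (1965).

## 5 Discussion

**Coverage and selection.** Under independent blind spots, enough separate solutions will almost certainly include a correct one. Section 2.3 and Corollary 1 show that it cannot be selected reliably once $\alpha\ge1/N$. Sharing intermediate results changes which answers can be identified, as well as the cost of producing them.

**Voting and consistency.** Take $m$ skills, with $m$ even, and one premise-free rule for the target for each set of $m/2$ skills. Every cut has more than $m/2$ elements, so $q^*>1/2$. At most a $2^{-|F|}$ fraction of the rules is sound. A wrong answer can thus receive almost every vote on a task that Corollary 1 solves reliably.

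**The value of a verifier.** A perfect test of rule soundness gives failure probability at most $\Phi(\alpha)$ with $n$ calls. Theorem 1 recovers this reliability without the test at rate $\alpha^2/4$. Theorem 4 shows that linear cost cannot always be recovered.

## 6 Conclusion

Reuse can overcome a constant rate of persistent errors exactly when the cut threshold stays bounded away from zero. At a sufficiently small constant rate, no trusted checker or independence assumption is needed. The number of calls can be kept within an arbitrarily small power of linear, and some tasks require such a power.

## Limitations

**Task description.** The rules and their skills are known, and each result has one true value. The model suits extracted answers better than open-ended text. Transient errors must be removed within a call or counted as blind spots.

**Controller cost.** We count model calls. Choosing those calls may take time exponential in the number of skills.

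**Scope of the bounds.** The lower bounds use worst-case wrong answers, and we report no experiments. For $k\ge3$, the constant in the exponent is undetermined. Theorem 4 uses a correlated law and leaves the corresponding question for independent blind spots open.

## A Proofs

### A.1 The Reuse Procedure: Proof of Theorem 2

**Step 1: Hypotheses.** Identify members of $\mathcal A$ that have the same sound rules. At most $2^n$ *hypotheses* remain.

Given the calls made so far, define established values inductively. A hypothesis $H$ *establishes* value $z$ for result $v$ if an $H$-sound rule with conclusion $v$ returned $z$ on premise values that $H$ establishes. Call $H$ *live* if it establishes at most one value for each result.

Consider a live $H$ and an $H$-sound rule whose premises all have established values. The rule is *done* for $H$ if it has been called on these values. Otherwise, that call is *pending* for $H$. Thus $H$ has at most $n$ done rules and at most $n$ pending calls.

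**Step 2: Procedure.** Put $\varepsilon=(2n)^{-1/(k-1)}$. Give each live $H$ weight $2^{-d(H)}$, where $d(H)$ counts its done rules. Let $\pi$ be the distribution proportional to these weights.

If some call is pending with $\pi$-probability at least $\varepsilon$, make it, update the weights, and repeat. Otherwise, output the target value established with the largest $\pi$-probability. If there is no live hypothesis or no such value, stop with an arbitrary output.

**Step 3: Budget.** Established values remain established. Hence no hypothesis becomes live again, and no weight increases. Making a pending call at least halves the weight of its hypothesis or removes that hypothesis. Each call therefore multiplies the total weight by at most $1-\varepsilon/2$.

The total starts at no more than $2^n$ and is at least $2^{-n}$ before any call. If $W$ calls are made, then $2^{-n}\le2^ne^{-\varepsilon(W-1)/2}$. Thus
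$$W\le1+\frac{4n\ln2}{\varepsilon}\le\frac{4n}{\varepsilon}\le8n^{1+1/(k-1)}.$$

**Step 4: Agreement.** Suppose $F\in\mathcal A$. By soundness, $F$ establishes only true values and remains live. Take live $H_2,\dots,H_k$, and suppose no call is pending for all of $F,H_2,\dots,H_k$. Let $U$ be their union.

We claim that all $k$ hypotheses establish the true value of every $U$-derivable result. Use induction on the order of results. Such a result has a $U$-sound rule whose true premise values are established by all $k$ hypotheses. This call has been made, since it would otherwise be pending for all of them. It returned the true value because the rule is $F$-sound. This proves the claim. By $k$-safety, it applies to the target.

**Step 5: Output.** At termination, draw $H_2,\dots,H_k$ independently from $\pi$. Each call pending for $F$ is pending for all the sampled hypotheses with probability less than $\varepsilon^{k-1}$. A common pending call therefore exists with probability less than $n\varepsilon^{k-1}=1/2$. By Step 4, $H_2$ establishes the true target value with probability greater than $1/2$. The procedure outputs that value. ∎

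### A.2 Safe Families and Indistinguishable Environments

**Lemma 1.** *For $k\ge2$ and $\alpha\in(0,1)$, there is a $k$-safe family $\mathcal A$ such that $\Pr(F\notin\mathcal A)\le\Phi(2\alpha^{1/k})$ for every $\alpha$-spread $F$.*

*Proof.* Put $q=2\alpha^{1/k}$. The number $\Phi(q)$ is the largest mass of a nonnegative measure on cuts that gives mass at most $q^{|S|}$ to the supersets of each $S$, including $S=\emptyset$. Indeed, any remaining probability can be placed on the empty set. Linear programming duality gives $y_S\ge0$ with
$$\sum_Sy_Sq^{|S|}=\Phi(q),\qquad\sum_{S\subseteq C}y_S\ge1\quad\text{for every cut }C.$$
Define
$$P(F)=\sum_Sy_S\,\alpha^{|S|/k-|S\cap F|},\qquad\mathcal A=\{F:P(F)<1\}.$$

Suppose $C=F_1\cup\dots\cup F_k$ is a cut. For $S\subseteq C$, the $k$ numbers $\alpha^{|S|/k-|S\cap F_i|}$ have product at least one, and hence mean at least one. The mean of the $P(F_i)$ is therefore at least one. This proves $k$-safety.

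For $\alpha$-spread $F$,
$$\mathbb E\,\alpha^{-|S\cap F|}=\sum_{S'\subseteq S}(\alpha^{-1}-1)^{|S'|}\Pr(S'\subseteq F)\le2^{|S|}.$$
Thus $\mathbb EP(F)\le\Phi(q)$. Markov's inequality completes the proof. ∎

**Lemma 2 (Thinning; after Li, and Fang and Wang).** *Let $\alpha,\lambda\in(0,1)$ and $q=\frac{\alpha(1-\lambda)}{(1-\alpha)\lambda}$. Let $C$ be $q$-spread, and form $C_\lambda$ by keeping each element independently with probability $\lambda$. Then $C_\lambda$ can be coupled to lie inside a set $X$ that contains each skill independently with probability $\alpha$.*

*Proof.* By Strassen's (1965) theorem, such a coupling exists if $u:=\Pr(C_\lambda\in\mathcal U)\le v:=\Pr(X\in\mathcal U)$ for every upward-closed family $\mathcal U$.

Let $Y$ contain each skill independently with probability $\lambda$, and take $C,X,Y$ independent. Write $X_i,Y_i$ for the membership indicators. Put
$$f(X)=\mathbf 1\{X\notin\mathcal U\},\qquad g_C(Y)=\mathbf 1\{Y\cap C\in\mathcal U\},$$
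$$\phi_i=\frac{X_i-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad\psi_i=\frac{Y_i-\lambda}{\sqrt{\lambda(1-\lambda)}}.$$
If $f=g_C=1$, some $i\in C$ has $X_i=0$ and $Y_i=1$. At that coordinate, $\phi_i\psi_i=-\sqrt q$. Hence $f g_C\prod_{i\in C}(1+q^{-1/2}\phi_i\psi_i)$ vanishes identically. Averaging over $X,Y$ gives
$$\sum_{S\subseteq C}q^{-|S|/2}\hat f(S)\hat g_C(S)=0,$$
where the coefficients refer to the orthonormal bases $\prod_{i\in S}\phi_i$ and $\prod_{i\in S}\psi_i$.

Separate the term $S=\emptyset$ and average over $C$. Cauchy–Schwarz, the spread condition, and Parseval's identity yield
$$\big((1-v)u\big)^2\le\Big(\sum_{S\ne\emptyset}q^{-|S|}\Pr(S\subseteq C)\hat f(S)^2\Big)\,\mathbb E_C\operatorname{Var}(g_C)\le v(1-v)\,u(1-u).$$
Either $(1-v)u=0$ or $(1-v)u\le v(1-u)$. Both cases give $u\le v$. ∎

**Lemma 3.** *Partition a set $C$ into possibly empty parts $C_1,\dots,C_r$. There are $r$ environments that answer all calls identically, such that the $j$th has blind set $C\setminus C_j$. If $C$ is a cut, the target has value $j$ in the $j$th environment.*

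*Proof.* Let $U$ be the set of $C$-derivable results. In environment $j$, give results in $U$ the value $0$ and all others the value $j$. Answer calls according to three cases.

- If the conclusion is in $U$, return $0$.
- Otherwise, if some premise is outside $U$, return the value supplied for the first such premise.
- Otherwise, the rule needs a skill in $C$. Return the index of the part containing the first such skill.

The first two answers are true whenever the supplied values are true. In the third case, a rule that is sound in environment $j$ has all its skills from $C$ in $C_j$. It therefore returns $j$. ∎

Enlarging the blind set of an environment preserves soundness. We use this in both lower bounds below.

### A.3 Proofs for Reliability

*Proof of Theorem 1.* The upper bound follows from Lemma 1 and Theorem 2 with $k=2$. The middle inequality holds because the independent law is spread.

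For the lower bounds, let $C$ attain $\Phi(\alpha/(2B-1))$. Assign its elements independently and uniformly to $2B$ parts. Choose an independent uniform index $J\in\{1,\dots,2B\}$ and use environment $J$ of Lemma 3.

The blind set has the law of $C_\lambda$ with $\lambda=1-1/(2B)$. The parameter in Lemma 2 is $q=\alpha/((1-\alpha)(2B-1))$, so $C$ is $q$-spread. We can therefore enlarge the blind set to have the independent law of rate $\alpha$.

Given $C$ and its partition, the answers are independent of $J$. When $C$ is a cut, any $B$ candidates miss the target with probability at least $1/2$. Taking $B=1$ gives the first inequality of the theorem. ∎

*Proof of Proposition 1.* Take an optimal coupling. Apply Lemma 3 to $C=F_1\cup F_2$ with parts $C_1=C\setminus F_1$ and $C_2=F_1$. The blind set of environment $j$ lies inside $F_j$; enlarge it to $F_j$. A uniform choice of $j$ gives law $\mu$ and failure probability at least $\Gamma/2$.

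Conversely, form the bipartite graph joining $F_1$ to $F_2$ when their union is a cut. Give each vertex capacity equal to its $\mu$-mass. Every flow extends to a coupling, so the maximum flow is $\Gamma$. By max-flow min-cut, there is a vertex cover of total capacity $\Gamma$. The sets appearing on neither side of this cover form a 2-safe family of mass at least $1-\Gamma$. Apply Theorem 2. ∎

*Proof of Corollary 1.* The first part is Theorem 1 with $\Phi(\alpha)=1$. For the second, equation (1) gives $\Phi(2\alpha^{1/k})\le\delta$. Apply Lemma 1 and Theorem 2. ∎

### A.4 Forced Recomputation

Fix $k\ge2$, write $[r]=\{1,\dots,r\}$, and set
$$M=(32k)^2,\qquad D=4M^k,\qquad L=D^3,\qquad R=\frac{MDL}{16k}=2\sqrt M\,DL.$$
Let $\mathcal W$ be the set of words of length $D$ over an alphabet of size $2^D$. Write $w_{<s}$ and $w_{\le s}$ for the prefixes of lengths $s-1$ and $s$.

A *lane* is a pair $(s,j)\in[D]\times[L]$. Each lane will have a coloring $\mathcal W\to\{0,\dots,M\}$. A tuple $T\in\mathcal W^k$ *uses* lane $(s,j)$ if any two of its members that share their first $s-1$ symbols have the same color in that lane. If $T$ uses the lane and has a member beginning with $w_{<s}$, write $c_{s,j}(T,w)$ for that member's color.

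A sequence $T_1,\dots,T_D$ of tuples *follows* $w$ if each $T_i$ has a member beginning with $w_{<i}$ and none beginning with $w_{\le i}$. Its *demands* are the distinct triples
$$\big(s,j,c_{s,j}(T_i,w)\big),\qquad\text{where }s\le i\text{ and }T_i\text{ uses }(s,j).$$
Each demand will force one evaluation of a subproblem.

**Lemma 4.** *The colorings can be chosen so that every sequence following any word has at least $R$ demands.*

*Proof.* **Step 1: Random colorings.** Treat lanes independently. In lane $(s,j)$, give every word an independent uniform hash in $[M]$. Independently make each prefix of length $s-1$ *active* with probability $1/(2k)$. A word's color is its hash if its prefix is active, and $0$ otherwise.

**Step 2: Disjoint events.** Fix $w$, a sequence following it, and $c\in[M]$. For one random hash function, let $G_s$ be the event that, for some $i\ge s$, all members of $T_i$ beginning with $w_{<s}$ have hash $c$.

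For $s<D$, let $E_s$ be the event that all members of $T_s$ have hash $c$ and $G_{s+1}$ fails. The event $G_{s+1}$ depends only on words beginning with $w_{\le s}$, and $T_s$ has no such member. Hence
$$\Pr(E_s)\ge M^{-k}\big(1-\Pr(G_{s+1})\big).$$
If $s<s'$, then $E_{s'}$ implies $G_{s+1}$. The events $E_s$ are therefore disjoint. Summing their probabilities gives
$$\sum_{s=1}^D\Pr(G_s)\ge D-1-M^k\ge D/2.$$

**Step 3: Expected demands.** Suppose $G_s$ holds for the hashes of lane $(s,j)$, and take the first witnessing $T_i$. With conditional probability at least $1/(4k)$, the prefix $w_{<s}$ is active and all other prefixes of members of $T_i$ are inactive. Then $T_i$ uses the lane and $(s,j,c)$ is a demand. The expected number of demands with nonzero color is thus at least $MDL/(8k)=2R$.

**Step 4: All sequences.** The $DL$ lanes contribute independent numbers in $[0,M]$ to this count. By Hoeffding's inequality, it is below $R$ with probability at most $\exp(-D^4/(128k^2))$. There are at most $|\mathcal W|^{1+kD}\le\exp(2kD^3)$ choices of word and sequence. Since $D>256k^3$, the union bound is below one. ∎

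### A.5 Work Lower Bounds: Proof of Theorem 3

Fix the colorings from Lemma 4.

**Step 1: The task.** We recursively build modules, each with an input result and an output result. A module of level $0$ has one skill-free rule from input to output.

A module of level $h\ge1$ has results $g_0,\dots,g_D$, with input $g_0$ and output $g_D$. It contains a separate module of level $h-1$ for each lane and has a private skill for each word. For every tuple $T$, add the following rules. Each needs the skills of all words absent from $T$.

- For each lane $(s,j)$ used by $T$, an *entry rule* derives the input of that lane's module from $g_{s-1}$.
- For each $i\in[D]$, a *gate rule* derives $g_i$ from $g_{i-1}$ and the outputs of all lanes $(s,j)$ used by $T$ with $s\le i$.

The task is one module of level $h$, with its output as target. One further rule, without premises or skills, supplies its input. The number of rules is $n=\Theta_k((DL)^h)$.

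Suppose each module has at most $k$ blind words. Choose a tuple containing them. Its entry and gate rules are sound, so induction on the level derives each module's output from its input. Consequently, the sets with one blind word in every module of positive level form a $k$-safe family.

**Step 2: The environment.** We create a tree of *instances*, starting with one root instance of the outer module. An instance of positive level has an independent uniform secret word $w$ and labels for $g_0,\dots,g_D$. It has a child $(s,j,c)$ for every lane and every $c\in\{0,\dots,M\}$. This child is an instance of that lane's module. An instance of level $0$ has an input label and an output label. All labels are distinct, uniformly random strings of a common length.

The initial rule returns the root's input label. For other calls, the label supplied for the first premise identifies an instance. Answers in that instance are as follows.

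- The rule of level $0$ returns the output label.
- An entry rule for $T$ and $(s,j)$ returns the input label of child $(s,j,c_{s,j}(T,w))$, provided $T$ has a member beginning with $w_{<s}$.
- A gate rule for $T$ and $i$ returns the label of $g_i$, provided $T$ has a member beginning with $w_{<i}$ and each lane premise is the output label of child $(s,j,c_{s,j}(T,w))$. We then say that gate $i$ *opens*.

All remaining calls return a fixed symbol $\bot$.

Declare the root true. For each true instance with secret $w$, declare true the child in each lane whose color is that of $w$. Every module has exactly one true instance. Its labels are the true values, and its secret is the module's blind word. A rule indexed by $T$ is sound exactly when this secret belongs to $T$. On true inputs, such a rule returns the true value, so the environment is sound.

**Step 3: Unseen labels.** Consider a procedure with budget below $(R-1)^h$. In a *restricted run*, answer $\bot$ to every call containing a value that has not yet been returned. The actual and restricted runs agree until the procedure guesses an unreturned label. In the restricted run, these labels remain uniform among the unreturned strings. With sufficiently long labels, the probability of guessing one in a call or in the output is below $1/10$. We now analyze the restricted run.

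**Step 4: Lucky instances.** Gates of an instance open in order. Let $T_i$ be the tuple in the call that first opens gate $i$. Call the instance *lucky* if, for some opened gate $i$, a member of $T_i$ has $i$th symbol $w_i$.

No answer depends on $w_i$ until gate $i$ has opened. We may therefore draw this symbol immediately after that call. It matches a member of $T_i$ with conditional probability at most $k2^{-D}$. For a fixed set $S$ of instances, choose one gate in each, multiply these conditional bounds, and sum over the choices. This gives
$$\Pr(\text{every instance in }S\text{ is lucky})\le\eta^{|S|},\qquad\eta=kD2^{-D}.\tag{3}$$

Call an instance *bad* if it is lucky or has two bad children. Instances of level $0$ are never bad. A *witness* for an instance of positive level is either the set containing only that instance or the union of witnesses for two distinct children. A bad instance has a witness consisting of lucky instances.

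Let $\beta_h$ be the sum of $\eta^{|S|}$ over witnesses of an instance of level $h$. An instance has at most $D^5$ children, so
$$\beta_0=0,\qquad\beta_h\le\eta+\tfrac12D^{10}\beta_{h-1}^2.$$
Our parameters satisfy $2D^{10}\eta\le1$. Induction gives $\beta_h\le2\eta<1/10$. By (3), the root is bad with probability below $1/10$.

**Step 5: Counting calls.** An instance is *completed* when its output label is returned. If a completed instance of positive level is not lucky, its sequence $T_1,\dots,T_D$ follows its secret. Each demand names a child whose output label was supplied to a gate. By Lemma 4, at least $R$ children are completed.

A completed instance that is not bad therefore has at least $R-1$ completed children that are not bad. Completing a root that is not bad requires $(R-1)^h$ distinct calls at level $0$, which exceeds the budget. The procedure can succeed only by guessing a label or by having a bad root. Its success probability is below $1/5$.

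Finally, $DL=D^4\le M^{6k}$, so
$$R-1\ge\sqrt M\,DL\ge(DL)^{1+1/(12k)}.$$
This proves the first bound.

**Step 6: The quadratic case.** Let $a\ge16$ be a power of two, and identify $[a]$ with the bit strings of length $\log_2a$. Create $a$ groups of $\log_2a$ bit results. Each bit result has two premise-free rules, indexed by $0$ and $1$. A rule $e_j$ derives the target from group $j$. Two premise-free rules $r_0,r_1$ also derive the target. Give every rule its own skill. Then $n=\Theta(a\log a)$.

There are two types of blind set, described by their sound rules:

- Type $0$, indexed by $i\in[a]$, keeps $r_0$, all $e_j$, and the bit rules spelling $i$ in every group.
- Type $1$, indexed by a permutation $\tau$ of $[a]$, keeps $r_1$, all $e_j$, and the bit rules spelling $\tau(j)$ in group $j$.

Two sets of the same type share a direct rule. Sets of different types share the derivation through group $\tau^{-1}(i)$. The family is therefore 2-safe.

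Choose the type, $i$, and $\tau$ independently and uniformly. The true target is the type, and the true bits are those spelled by the sound rules. Every premise-free rule returns its index. Rule $e_j$ returns $1$ on input $\tau(j)$ and $0$ otherwise, except that in type $0$ it always returns $0$ on input $i$. These answers are sound.

Fix the coins of a procedure with budget $a^2/32$ and consider its run in type $1$. The positions of its first $s=a/4$ discoveries of distinct entries of $\tau$ determine those entries. It therefore discovers $s$ entries with probability at most
$$\binom{a^2/32}{s}(a-s)^{-s}\le(e/6)^s<1/20.$$
If it discovers fewer, $i$ is among the discovered values with probability below $1/4$. The runs in the two types thus coincide with probability greater than $7/10$. The failure probability exceeds $7/20>1/3$. ∎

### A.6 Spread Errors: Proof of Theorem 4

Put $d=\lceil1/\alpha\rceil$ and $k=d\,4^{d+1}$. We modify the level-$h$ task from Steps 1–5 of Appendix A.5.

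**Step 1: Partitions.** Let $m$ be a large multiple of $4d$. For each word, independently choose a uniform partition of $[m]$ into blocks of size $d$.

Fix a set $S$ of size at most $m/2$. Generate a partition by drawing elements without replacement. Each of the first $m/4$ draws avoids $S$ with conditional probability at least $1/4$. Thus $S$ meets every block with probability at most
$$(1-4^{-d})^{m/(4d)}\le e^{-m/k}.$$
For large $m$, we have $|\mathcal W|^{k+1}2^me^{-m}<1$. We can therefore fix partitions so that no set of size at most $m/2$ meets every block of more than $k$ of them.

**Step 2: The modified task.** Replace the word skills of each module of positive level by a private pool of $m$ skills. For each word $w$, add a result $z_w$. It has one premise-free rule for each block of the partition for $w$, needing the skills in that block. Make every rule indexed by a tuple $T$ skill-free, and append the premises $z_w$ for all $w$ absent from $T$.

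If at most half of each pool is blind, at most $k$ results $z_w$ are underivable in each module. The derivation in Step 1 of Appendix A.5 then reaches the target.

A $(1/16)$-spread set contains at least half of a given pool with probability at most $2^m16^{-m/2}=2^{-m}$. Choose $m=\Theta_k(h)$ so that $2^m$ exceeds the number of modules. Then $\Phi(1/16)<1$, which gives $q^*>1/16$. The task has $n=O_k(h(DL)^h)$ rules.

**Step 3: The error law.** Draw the instance tree as before. In a module whose true secret is $w$, blind one independent uniform skill from each block of the partition for $w$. Conditional on all secrets, the resulting set is $(1/d)$-spread. It is therefore $\alpha$-spread.

Let every rule for a new result return $0$. Give $z_w$ a fresh random label as its true value, and give every other $z_{w'}$ in the module the true value $0$. This is sound because all rules for $z_w$ are blind.

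A rule indexed by $T$ answers as before when all its new premises are $0$. This covers its true input when $w\in T$. When $w\notin T$, let it also return the true conclusion on its true input, which contains the fresh label. All other calls return $\bot$. The environment is sound, and the fresh labels are never returned.

**Step 4: Work.** In a restricted run, the new calls reveal nothing about the secrets. Steps 3–5 of Appendix A.5 apply unchanged and require budget $(DL)^{h(1+1/(12k))}$. For large $h$, this is at least $n^{1+\gamma}$ with $\gamma=1/(13k)$. ∎
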